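# Identifiability of Planar Paths from Minimum Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum rest-to-rest travel time along a planar path is studied as a function of the limits on speed, normal acceleration, tangential acceleration and braking. Exact knowledge of this function is shown to determine the unsigned curvature, among all twice continuously differentiable paths, whenever the signed curvature is monotone, real-analytic, or generic. A necessary and sufficient condition is given for two paths to share all their travel times. Uniqueness can fail when the curvature is smooth with a single interior extremum, and deciding it for a given convex spline is coNP-hard.

## 1. Introduction

Speed planning converts a path into a travel time. The reverse conversion is considered here. An agent traverses an unknown path from rest to rest, as fast as four constant limits allow: tangential acceleration, braking, normal acceleration, and speed. Only the total time is recorded, for every choice of the limits. Can the path be recovered?

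The constraints ignore the direction of each turn, so the most that can be expected is the unsigned curvature as a function of arc-length. Without tangential limits, even this is impossible, because reordering the bends leaves every travel time unchanged. It is shown below that acceleration and braking almost always remove the ambiguity. Theorem 1 characterises the pairs of paths with equal travel times. Theorem 2 deduces that the only obstruction to recovery is a certain exact repetition of curvature along the path. This settles the monotone, analytic and generic cases, assuming only that the competing path has continuous curvature. Theorem 3 shows that monotonicity cannot be relaxed to allow even one interior extremum. Theorem 4 shows that no polynomial-time test for uniqueness exists, even for convex splines, unless P = NP.

The forward problem has been studied since the work on manipulators in [1, 2]. For decoupled limits, Consolini, Laurini, Locatelli and Minari [3] express the optimal profile as the minimum of a forward and a reverse sweep. Selvaratnam, Cantoni and Manzie [4] construct the sweeps explicitly for strictly monotone curvature, and suggest travel-time prediction as an application. Their formulation is adopted here, and prompted the question. None of these works considers recovery of the path, and no earlier treatment of it is known to the author.

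The closest inverse results concern other data. Abel [5] recovers the arc-length of a curve, as a function of height, from descent times under gravity. Gerver and Markushevich [6] describe the ambiguity in recovering a layered medium from seismic travel times. Colin de Verdière [7] recovers a potential from its semi-classical spectrum under generic hypotheses that exclude partial symmetries, and gives a cut-and-paste counterexample. Theorems 2 and 3 follow a similar pattern, although the proof of uniqueness is different.

Geometrically, the data here measure the positions at which a wedge fits beneath a graph. Related problems, with a disc or a pair of points in place of the wedge, are treated in [8] and [9]. Repetition is a familiar obstruction in string reconstruction [10], and Theorem 4 is analogous to the hardness of deciding uniqueness in discrete tomography [11].

## 2. Preliminaries

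### 2.1. Notation

For integers $i\le j$, let $[i:j]:=\{i,\dots,j\}$. For $c\in\mathbb R$, let $c_+:=\max\{c,0\}$. The Lebesgue measure of a set $E$ is $|E|$, and "null" and "almost every" refer to this measure. Images and preimages are written $f[E]$ and $f^{-1}[E]$. When two paths are compared, objects belonging to the second carry a tilde.

### 2.2. Technical results

Two consequences of Fubini's theorem are needed. In both, $I_1$ and $I_2$ are open intervals.

**Proposition 1.** *Let $f:I_1\to\mathbb R$ and $g:I_2\to\mathbb R$ be Lipschitz. There is a countable $D\subset\mathbb R$ such that*
$$f(p)\in D,\qquad f'(p)=g'(q)=0$$
*at almost every point of $E:=\{(p,q)\mid f(p)=g(q)\}$.*

*Proof.* The set $D:=\{c\mid |g^{-1}[\{c\}]|>0\}$ is countable. If $f(p)\notin D$, then the section of $E$ at $p$ is null. Hence $f(p)=g(q)\in D$ almost everywhere on $E$.

For each $c\in D$, the derivative $f'$ vanishes at every non-isolated point of $f^{-1}[\{c\}]$ where it exists, and thus almost everywhere on that set. The same holds for $g$. ∎

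**Proposition 2.** *Let $\mathcal G\subset I_1\times I_2$ have full measure. If a function on $\mathcal G$ takes equal values at any two points that share a coordinate, then it is constant almost everywhere.*

*Proof.* The function is constant on the section of $\mathcal G$ at each $p$. For almost every $p$, this section has full measure in $I_2$. Any two such sections contain a common $q$, so their constants agree. ∎

## 3. Problem formulation

A *path* is a twice continuously differentiable curve $r:[0,L]\to\mathbb R^2$, parametrised by arc-length, with $L>0$. Its signed curvature $\kappa$ is continuous. Given limits $A,B,C,V>0$ and boundary speeds $v_0,v_L\ge0$, its *travel time* is
$$T:=\min_x\int_0^L x(s)^{-1/2}\,\mathrm ds .$$
As in [4], the squared speed $x:[0,L]\to[0,\infty)$ is absolutely continuous, with $-2B\le x'\le 2A$ almost everywhere, and
$$x\le\min\{C|\kappa|^{-1},V^2\},\qquad x(0)\le v_0^2,\qquad x(L)\le v_L^2 .$$

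**Definition 1 (Identifiability).** Two paths are *isochronous* iff their travel times with $v_0=v_L=0$ agree for all $A,B,C,V>0$. A path is *identifiable* iff every path isochronous to it has $\tilde L=L$ and $|\tilde\kappa|=|\kappa|$.

**Problem 1.** Determine which paths are isochronous, and which are identifiable.

It is convenient to normalise the limits as
$$p:=\frac C{2A},\qquad q:=\frac C{2B},\qquad h:=\frac{V^2}C .$$
The following form of the optimal profile is due to [3].

**Lemma 1.** *The travel time is attained by $x^\star:=C\min\{h,g,b\}$, where*
$$g(s):=\min_{t\in[0,L]}\Big\{\frac1{|\kappa(t)|}+\frac{(s-t)_+}p+\frac{(t-s)_+}q\Big\},\tag{1}$$
$$b(s):=\min\Big\{\frac{v_0^2}C+\frac sp,\ \frac{v_L^2}C+\frac{L-s}q\Big\}.$$

*Proof.* Every feasible $x$ satisfies $x(s)\le x(t)+2A(s-t)_++2B(t-s)_+$, whereby $x\le x^\star$. The function $x^\star$ meets the pointwise constraints. It is also an infimum of functions with slopes in $[-2B,2A]$, and is therefore feasible. ∎

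*Remark 1 (Boundary speeds).* Suppose two paths have equal travel times for all limits, at one fixed finite pair $v_0,v_L$. Let $C\to\infty$ with $p,q,h$ fixed. By monotone convergence, $\sqrt C\,T$ tends to its rest-to-rest value, so the paths are isochronous. The uniqueness results below thus hold for any fixed finite boundary speeds.

Define the *radius* $\rho:[0,L]\to[0,\infty]$ by
$$\rho(s):=|\kappa(s)|^{-1}\quad(0<s<L),\qquad \rho(0)=\rho(L):=0 .$$
The endpoint values encode the rest-to-rest condition. The radius is lower semicontinuous, and bounded away from zero on $(0,L)$.

For $t\in(0,L)$ with $\rho(t)<\infty$, let $\partial\rho(t)$ be the set of slopes $c$ such that $\rho(t')\ge\rho(t)+c(t'-t)$ for all $t'$ near $t$. Where $\rho$ is differentiable, $\partial\rho(t)\subset\{\rho'(t)\}$.

**Definition 2 (Repeats).** For $\tau\ne0$, let $R_\tau$ be the union of the sets $\partial\rho(t)\cap\partial\rho(t+\tau)$, over all $t$ such that $t,t+\tau\in(0,L)$ and $\rho(t)=\rho(t+\tau)<\infty$. The distance $\tau$ is a *repeat* iff $R_\tau$ is not null. The additive subgroup of $\mathbb R$ generated by the repeats is denoted $\Lambda$.

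The next assumption permits repeats only when they are periods of the entire unsigned curvature. It holds trivially if there are none.

**Assumption 1.** *If $s,s'\in[0,L]$ and $s-s'\in\Lambda$, then $|\kappa(s)|=|\kappa(s')|$.*

## 4. Recovery of the unsigned curvature

Throughout this section, $v_0=v_L=0$. Then $x^\star=C\min\{h,y_F,y_R\}$, where
$$y_F(s):=\min_{t\le s}\Big\{\rho(t)+\frac{s-t}p\Big\},\qquad y_R(s):=\min_{u\ge s}\Big\{\rho(u)+\frac{u-s}q\Big\}$$
are the normalised forward and reverse sweeps. The region
$$\Omega:=\{(s,h)\mid 0<h<\rho(s)\}$$
is open and connected. The second coordinate of a point is called its *height*.

A point $(s,h)\in\Omega$ is a *peak* of $(p,q)$ iff $y_F(s)=y_R(s)=h$. In the absence of a speed limit, the agent switches there from full acceleration to full braking, at speed $\sqrt{Ch}$, with the normal acceleration constraint inactive.

For $(s,h)\in\Omega$, define
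$$\frac1{P(s,h)}:=\max_{t<s}\frac{h-\rho(t)}{s-t},\qquad \frac1{Q(s,h)}:=\max_{u>s}\frac{h-\rho(u)}{u-s}.\tag{2}$$
Both maxima are attained and positive, because the quotients are upper semicontinuous, negative near $s$, and positive at the endpoints of the path. Rearranging gives
$$y_F(s)>h\iff p<P(s,h),\qquad y_F(s)=h\iff p=P(s,h),\tag{3}$$
and likewise for $y_R$ and $Q$. Thus, every $z\in\Omega$ is a peak of exactly one pair,
$$\Psi(z):=(P(z),Q(z)).$$

The points $(t,\rho(t))$ and $(u,\rho(u))$ attaining the maxima in (2) are the *left* and *right feet* of $z$. They mark where the acceleration begins and the braking ends. The only possible left foot of height zero is $(0,0)$, and the only such right foot is $(L,0)$.

**Definition 3 (Rearrangement).** A *rearrangement* between two paths is a bijection $\Theta$, from a full-measure Borel subset of $\tilde\Omega$ to one of $\Omega$, of the form
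$$\Theta(z)=z+(\tau(z),0),$$
where the *shift* $\tau$ is Borel and takes countably many values. Each of $z$ and $\Theta(z)$ must have a unique left foot and a unique right foot. Translation by $(\tau(z),0)$ must carry the feet of $z$ to those of $\Theta(z)$.

The main results can now be stated.

**Theorem 1.** *For any two paths, the following are equivalent.*

1. *They are isochronous.*
2. *For almost every $(p,q)$, they have the same number of peaks at each height.*
3. *There is a rearrangement between them.*

**Theorem 2.** *Every path that satisfies Assumption 1 is identifiable.*

**Corollary 1.** *A path is identifiable in each of the following cases.*

1. *$\kappa$ is monotone. More generally, $[0,L]$ is the union of two intervals on which $|\kappa|$ is monotone.*
2. *$\kappa$ is real-analytic on $[0,L]$.*
3. *$\kappa=\kappa_0+\theta$, where $\kappa_0$ is any thrice continuously differentiable function, and $\theta$ is a polynomial of degree at most five outside a null set that depends on $\kappa_0$.*

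*In particular, isochronous paths with monotone curvature are congruent.*

The proofs occupy the rest of this section. First, $(p,q)$ are shown to be local coordinates on $\Omega$, in which the left foot depends only on $p$ and the right foot only on $q$. This separation yields Theorem 1, and then forces the shift to be constant modulo $\Lambda$.

### 4.1. The limits as local coordinates

**Lemma 2.** *Every point of $\Omega$ has an open neighbourhood, called a chart, that $\Psi$ maps bijectively onto an open rectangle. This map and its inverse $(S,H)$ are locally Lipschitz, and*
$$H(p,q)=\frac{Y(q)-X(p)}{p+q},\qquad S=X(p)+pH=Y(q)-qH,\tag{4}$$
*for some Lipschitz functions $X,Y$. Where $X'(p)$ and $Y'(q)$ exist, the feet of $(S,H)$ are unique and equal to*
$$\big(X(p)-pX'(p),\,-X'(p)\big),\qquad \big(Y(q)-qY'(q),\,Y'(q)\big).\tag{5}$$
*At these points, the absolute Jacobian of $(S,H)$ is*
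$$J=\frac{(H+X'(p))(H-Y'(q))}{p+q}>0.\tag{6}$$

*Proof.* Given $(\sigma,h_0)\in\Omega$, choose $\varepsilon\in(0,h_0/2)$ such that $\rho>h_0+\varepsilon$ on $[\sigma-2\varepsilon,\sigma+2\varepsilon]\subset(0,L)$. Let $U$ be the open square of side $2\varepsilon$ centred at $(\sigma,h_0)$.

For $(s,h)\in U$, every maximiser $t$ in (2) has $\rho(t)<h$. It therefore belongs to the compact set
$$K:=\{t\in[0,\sigma-2\varepsilon]\mid\rho(t)\le h_0+\varepsilon\}.$$
Hence $1/P$ is a maximum of uniformly Lipschitz functions on $U$. It is at least $h_0/(2L)$, so $P$ is Lipschitz on $U$.

Set $X(p):=\max_{t\in K}\{t-p\rho(t)\}$, which is Lipschitz. If $p=P(s,h)$, then $t-p\rho(t)\le s-ph$ on $K$, with equality precisely at the left feet. Thus $X(p)=s-ph$. For each left foot, the affine function $p'\mapsto t-p'\rho(t)$ touches $X$ from below at $p$. If $X'(p)$ exists, this forces $\rho(t)=-X'(p)$, which gives the first point in (5).

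The right side is symmetric, with $Y(q)$ the minimum of $u+q\rho(u)$ over the corresponding compact set, and $Y(q)=s+qh$.

Solving for $(s,h)$ gives (4), so $\Psi$ is injective on $U$ with locally Lipschitz inverse. By invariance of domain, $\Psi[U]$ is open, and $U$ can be shrunk to make it a rectangle. Finally,
$$H_p=-\frac{H+X'}{p+q},\quad H_q=-\frac{H-Y'}{p+q},\quad S_p=-qH_p,\quad S_q=pH_q .$$
These give (6), which is positive because both feet are lower than the peak. ∎

In particular, $\Psi$ and its inverse preserve null sets on each chart.

### 4.2. The information in the travel times

Define $\Phi(s,h):=(\Psi(s,h),h)$. Let $\mu(E):=|\Phi^{-1}[E]|$ for Borel sets $E\subset(0,\infty)^3$.

**Lemma 3.** *Two paths are isochronous iff $\mu=\tilde\mu$. In that case, $L=\tilde L$.*

*Proof.* Let $y:=\min\{y_F,y_R\}$, and
$$m(p,q,h):=|\{s\mid y(s)>h\}| .$$
This is right-continuous in $h$. Since $y(s)\ge\min\{\inf_{(0,L)}\rho,\ s/p,\ (L-s)/q\}$, the travel time is finite, and $m\to L$ as $h\downarrow0$. Fubini's theorem gives
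$$\sqrt C\,T=Lh^{-1/2}+\frac12\int_0^h k^{-3/2}\big(L-m(p,q,k)\big)\,\mathrm dk .$$
The right derivative of this expression in $h$ is $-\tfrac12h^{-3/2}m(p,q,h)$. Hence $T$ and $m$ determine each other, and both determine $L$. By (3),
$$\mu\big((p,\infty)\times(q,\infty)\times(0,h]\big)=\int_0^h m(p,q,k)\,\mathrm dk .$$
These boxes have finite measure, are closed under intersection, exhaust $(0,\infty)^3$, and generate its Borel sets. Thus $m$ and $\mu$ also determine each other. ∎

*Proof of Theorem 1.* Cover $\Omega$ and $\tilde\Omega$ by countably many charts. Consider any two of them, from the same path or from different paths. By (4),
$$H_1(p,q)=H_2(p,q)\iff X_1(p)-X_2(p)=Y_1(q)-Y_2(q),$$
in which case the common value on the right is $S_1-S_2$.

Apply Proposition 1 to every pair of charts. This produces a countable set $D$, and a Borel null set $\mathcal N$, with the following properties for all $(p,q)\notin\mathcal N$.

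- The derivatives $X'(p),Y'(q)$ exist in every chart whose rectangle contains $(p,q)$.
- Any two peaks of $(p,q)$ at the same height are separated by an element of $D$, and have the same $X'(p)$ and $Y'(q)$.

By (5), the translation between two such peaks carries feet to feet. By (6), they have the same Jacobian, which can therefore be written $J(p,q,h)$ for both paths.

Partition $\Omega$ into Borel sets $U_1,U_2,\dots$, each contained in a chart, and do the same for $\tilde\Omega$. Let $n(p,q,h)$ count the peaks of $(p,q)$ at height $h$. Changing variables on each $U_i$ gives
$$\mu(E\times(0,k])=\int_E\sum_{h\le k}n(p,q,h)J(p,q,h)\,\mathrm dp\,\mathrm dq\tag{7}$$
for every Borel $E\subset(0,\infty)^2$. The left side is at most $Lk$. After enlarging $\mathcal N$, the sum is thus finite for all $k$ and all $(p,q)\notin\mathcal N$, and so is every $n(p,q,h)$. The same holds for the second path.

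*(1 ⇒ 2).* By Lemma 3 and (7), for almost every $(p,q)$, the sums for the two paths agree at every rational $k$. The measures with atoms $nJ$ and $\tilde nJ$ at each height then coincide. Since $J>0$, it follows that $n(p,q,\cdot)=\tilde n(p,q,\cdot)$.

*(2 ⇒ 3).* Enlarge $\mathcal N$ so that $n=\tilde n$ outside it. Discard $\Psi^{-1}[\mathcal N]$ and $\tilde\Psi^{-1}[\mathcal N]$, which are null by Lemma 2. Peaks of one path with the same $(p,q,h)$ lie in distinct members of its partition. Order them by index, and let $\Theta$ pair the peaks of the two paths in that order.

The pairing is Borel, because $\Phi$ maps each $U_i$ homeomorphically onto a Borel set, and similarly for $\tilde\Phi$. Its shifts lie in $D$ and carry feet to feet.

*(3 ⇒ 1).* A rearrangement preserves area, being a bijection made of countably many translations. It also preserves heights and the slopes towards the feet, so $\Phi\circ\Theta=\tilde\Phi$. Hence $\mu=\tilde\mu$, and Lemma 3 applies. ∎

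### 4.3. Rigidity of rearrangements

The next lemma does not require Assumption 1.

**Lemma 4.** *The shift of any rearrangement from $\tilde\Omega$ to $\Omega$ lies in $\Lambda$ almost everywhere.*

*Proof.* Let $D$ be the countable set of shifts. Let $R$ be the union of $R_\delta$ over all $\delta\in(D-D)\setminus\Lambda$. No such $\delta$ is a repeat, so $R$ is null.

Fix a chart of $\tilde\Omega$, and regard $\tau$ as a function of $(p,q)$. Let $\mathcal G$ consist of the pairs at which $\tau$, $\tilde X'(p)$ and $\tilde Y'(q)$ are defined, and for which $1/p,-1/q\notin R$. This set has full measure in the rectangle.

Suppose $(p,q_1),(p,q_2)\in\mathcal G$ have shifts $\tau_1,\tau_2$. By (5), the corresponding points have the same left foot $(t,\eta)$. Therefore $(t+\tau_1,\eta)$ and $(t+\tau_2,\eta)$ are both left feet on the graph of $\rho$, with the same parameter $p$. There are two cases.

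- If $\eta=0$, then both are the origin, and $\tau_1=\tau_2$.
- If $\eta>0$, then both lie over $(0,L)$, and (2) gives $1/p\in\partial\rho(t+\tau_1)\cap\partial\rho(t+\tau_2)$. Since $1/p\notin R$, it follows that $\tau_1-\tau_2\in\Lambda$.

The same argument with right feet, and slope $-1/q$, applies to two points of $\mathcal G$ that share $q$. By Proposition 2, the coset $\tau+\Lambda$ is almost everywhere constant on the chart.

Overlapping charts meet in sets of positive area, and $\tilde\Omega$ is connected. The coset is therefore almost everywhere constant on $\tilde\Omega$. At heights below $\inf_{(0,\tilde L)}\tilde\rho$, the left foot is the origin, which forces $\tau=0$. The constant coset is thus $\Lambda$. ∎

*Proof of Theorem 2.* Consider any isochronous path. Then $\tilde L=L$, and Theorem 1 supplies a rearrangement. By Lemma 4 and Assumption 1,
$$h<\rho\big(s+\tau(s,h)\big)=\rho(s)$$
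for almost every $(s,h)\in\tilde\Omega$. Hence $\tilde\rho\le\rho$ almost everywhere.

The rearrangement preserves height and area, so $\int_0^L\min\{\tilde\rho,k\}\,\mathrm ds=\int_0^L\min\{\rho,k\}\,\mathrm ds$ for every $k>0$. It follows that $\tilde\rho=\rho$ almost everywhere. Continuity gives $|\tilde\kappa|=|\kappa|$. ∎

### 4.4. Monotone, analytic and generic curvature

*Proof of Corollary 1.* Assumption 1 is verified in each case. Since $R_{-\tau}=R_\tau$, take $\tau>0$.

*Case 1.* Suppose $R_\tau$ contains a positive slope, arising at $t$. For small $\varepsilon>0$,
$$\rho(t)<\rho(t+\varepsilon)>\rho(t+\tau)<\rho(t+\tau+\varepsilon).$$
This is impossible with only two monotone pieces. Negative slopes are excluded symmetrically. Thus $R_\tau\subset\{0\}$, and there are no repeats.

*Case 2.* Each $t$ contributes at most one slope to $R_\tau$. If $\tau$ is a repeat, then $\kappa(t+\tau)^2=\kappa(t)^2$ for uncountably many $t$, and hence on all of $[0,L-\tau]$. Therefore $\kappa^2$ extends to an analytic function on $\mathbb R$ with period $\tau$. An analytic extension is unique, so it has every element of $\Lambda$ as a period.

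*Case 3.* Write $j\kappa:=(\kappa,\kappa',\kappa'')$. For either sign, consider the map
$$(t,t',\theta)\mapsto j\kappa(t)\pm j\kappa(t')\in\mathbb R^3,\qquad t,t'\in(0,L),\ t\ne t' .$$
It is continuously differentiable, and is a submersion by Hermite interpolation. Its zero set is a five-dimensional manifold, whose projection to the six-dimensional space of polynomials is null.

For $\theta$ outside both projections, the first or second derivative of $t\mapsto\kappa(t+\tau)\pm\kappa(t)$ is non-zero at each interior zero. These zeros are isolated, so every $R_\tau$ is countable.

Finally, the zero set of a continuous monotone function is an interval or is empty, and the function has opposite signs on its two sides. If $\kappa,\tilde\kappa$ are monotone and $|\tilde\kappa|=|\kappa|$, then $\tilde\kappa=\pm\kappa$, and the paths are congruent. ∎

*Remark 2 (Explicit inversion).* For the strictly monotone curvatures of [4], the radius can be read directly from $m$. For $0<h<\sup\rho$, the set $\{\rho>h\}$ is an interval $(\alpha(h),\beta(h))$ with continuous endpoints. Let $m_F(p,h):=\lim_{q\downarrow0}m(p,q,h)$ and $m_0(h):=\lim_{p\downarrow0}m_F(p,h)$. Then
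$$m_0=\beta-\alpha,\qquad m_F=(\beta-e)_+,\qquad e(p,h):=\max_{t\le\alpha(h)}\{t+p(h-\rho(t))\}.$$

Given $h_0$, continuity in $p$ provides a $p$ with $0<m_F(p,h_0)<m_0(h_0)$, so that $\alpha(h_0)<e(p,h_0)<\beta(h_0)$. As $h$ varies near $h_0$, the terms that enter or leave the maximum are close to $\alpha(h_0)$, and do not affect it. Thus $e(p,h)-ph$ is locally constant, and
$$\beta(h)-\beta(h_0)=m_F(p,h)-m_F(p,h_0)+p(h-h_0)$$
near $h_0$. Since $\beta=L$ at small heights, this determines $\beta$, and then $\alpha=\beta-m_0$.

## 5. Paths that are not identifiable

### 5.1. An example with one curvature extremum

Let $L=2\pi$ and $Z:=(\frac\pi2-\frac1{10},\frac\pi2)$. Choose a non-zero smooth function $\phi$, compactly supported in $Z$, with $|\phi|\le\frac1{25}$ and $|\phi'|\le\frac12$. Define
$$\kappa_1(s):=-\cos s+\phi(s),\qquad \kappa_2(s):=-\cos s-\phi(s-\pi).$$

**Theorem 3.** *Both curvatures increase strictly on $[0,\pi]$ and decrease strictly on $[\pi,2\pi]$. Their absolute values differ, even if one path is reversed. Nevertheless, the travel times agree for all limits and all boundary speeds.*

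*Proof.* The bound on $\phi'$ gives the monotonicity. The zeros remain at $\pi/2$ and $3\pi/2$, so
$$|\kappa_1(s)|=|\cos s|-\phi(s),\qquad |\kappa_2(s)|=|\cos s|-\phi(s-\pi).$$
The perturbations of $|\cos s|$ in $|\kappa_1|$, in $|\kappa_2|$, and in the reversal of $|\kappa_2|$ have disjoint supports. This proves the second claim.

Both functions $|\kappa_i|^{-1}$ attain their minimum value $1$ at $0$, $\pi$ and $2\pi$. They exceed $7$ on $Z^*:=Z\cup(Z+\pi)$, and agree elsewhere. Let $g_1,g_2$ be given by (1).

Suppose $\max\{p,q\}\ge\pi/6$. For every $s$, some $t\in\{0,\pi,2\pi\}$ gives a term of at most $7$ in (1). The terms with $t\in Z^*$ can then be dropped, so $g_1=g_2$.

Suppose instead that $p,q<\pi/6$. Because $|\kappa_i|^{-1}$ is minimal at $\pi$, the restriction of $g_i$ to either half of the path depends only on that half. Hence $g_2$ is obtained from $g_1$ by exchanging the halves.

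On $[0,\frac\pi4]\cup[\frac{7\pi}4,2\pi]$, the term $t=s$ is at most $\sqrt2$, so $g_1=g_2$ there. On the remaining interval,
$$g_i(s)\le\sqrt2+\frac{s-\pi/4}p\le\frac sp,$$
and symmetrically $g_i(s)\le(L-s)/q$, so $g_i\le b$. With $f(y):=\min\{h,y\}^{-1/2}$, it follows that
$$f(\min\{g_1,b\})-f(\min\{g_2,b\})=f(g_1)-f(g_2)$$
throughout $(0,L)$. The right side integrates to zero, and Lemma 1 completes the proof. ∎

The curvature $-\cos s$ is analytic, and $\phi$ may be scaled down at will. Identifiability can therefore be destroyed by an arbitrarily small smooth perturbation.

### 5.2. Deciding identifiability

Consider paths of positive curvature for which $1/\kappa$ is continuous and piecewise linear, specified by a list of integer vertices. These are splines of circular arcs and logarithmic spirals.

**Theorem 4.** *Deciding whether such a spline is identifiable is coNP-hard, even for convex arcs with total turning at most one radian.*

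The proof encodes a system of binary linear equations in the radius. Given $M\in\{0,1\}^{\ell\times N}$ and $\omega\in\{0,1\}^N$, set
$$W:=4\ell^2,\qquad G:=3NW,\qquad \Pi:=4(G+1)(W+1),\qquad L:=N\Pi .$$
For $i\in[0:2\ell]$, let $d_i:=i(4\ell-i)$ and $w_i:=(i,G-d_i)$. The sequence $d_i$ is strictly increasing and strictly concave, with $d_1\ge3$ and $d_{2\ell}=W$. Also let $w_*:=(-W-1,G-2)$.

Divide $[0,L]$ into $N$ *cells* of length $\Pi$, with coordinate $\xi:=s-(k-\frac12)\Pi$ in cell $k$. Over that cell, the graph of $\rho_{M,\omega}$ is the polygon through
$$(-\tfrac\Pi2,G),\ (-W-2,G),\ w_*,\ (-W,G),\ (-\tfrac W2,G+\omega_k),$$
$$w_0,\ w_1,\ \dots,\ w_{2\ell},\ (2\ell+1,G),\ (\tfrac\Pi2,G),$$
except that $w_{2j-1}$ is omitted whenever $M_{jk}=0$. As always, the radius is reset to zero at the ends of the path.

Thus, $\omega_k$ switches a triangular cap on or off, and column $k$ of $M$ shapes the bend that follows it. The slope increases only at $w_*$ and at the retained $w_i$ with $i\ge1$. These vertices are called *corners*. Within a cell, they have distinct heights.

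**Lemma 5.** *A path is isochronous to one with radius $\rho_{M,\omega}$ iff its radius is $\rho_{M,\omega'}$ for some $\omega'\in\{0,1\}^N$ satisfying*
$$M\omega'=M\omega,\qquad \sum_k\omega'_k=\sum_k\omega_k.\tag{8}$$

*Proof. Sufficiency.* For a polygonal radius, the nearest foot on either side of a point is a corner or an endpoint of the path. The maxima in (2) can be restricted to these. Consequently, $\Psi(z)$ does not depend on $\omega$, wherever it is defined.

Let $E$ be the open cap with vertices $(-W,G)$, $(-W/2,G+1)$ and $(0,G)$. Take $z=(\xi,h)\in E$, in a cell $k$ with $\omega_k=1$. The quotients in (2) at $w_*$ and $w_{2\ell}$ are at least $2/(W+1)$. Points outside the open cell are at horizontal distance at least $\Pi/4$, so their quotients are at most $1/(W+1)$. Hence $P(z)$ is determined by $w_*$, and $1/Q(z)$ is the maximum of
$$c_i(z):=\frac{h-G+d_i}{i-\xi}$$
over the retained indices $i\ge1$.

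For $j\in[1:\ell]$, let $E_j$ be the subset of $E$ on which $c_{2j-1}>c_i$ for every other $i\in[1:2\ell]$. These sets are open and disjoint.

They are also non-empty. For $i=2j-1$, the line through $w_i$ with slope $-(4\ell-2i)$ passes strictly below every other $w_{i'}$, $i'\in[0:2\ell]$. It meets height $G$ at $\xi=-i^2/(4\ell-2i)\in(-W,0)$, where it enters $E_j$.

By concavity of $d_i$, each set $\{i\in[1:2\ell]\mid c_i(z)\ge c\}$ consists of consecutive integers. Outside $E_j$, the value $c_{2j-1}$ is thus matched or exceeded at an even index, and even indices are always retained. It follows that $\Psi$ depends on $k$ only through $M_{jk}$ on $E_j$, and is independent of $k$ on the rest of $E$. Therefore,
$$\mu=\mu_0+\sum_{k=1}^N\omega_k\Big(\lambda_0+\sum_{j=1}^{\ell}M_{jk}\lambda_j\Big),$$
where $\mu_0$ depends only on $M$, and the finite signed measures $\lambda_j$ are independent of $k$ and $\omega$. By Lemma 3, condition (8) implies isochrony.

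*Necessity.* Let $\tilde\rho$ be the radius of any isochronous path, and take a rearrangement. The set $R_\tau$ is finite unless two corners of equal height are a distance $|\tau|$ apart. Hence $\Lambda\subset\Pi\mathbb Z$.

By Lemma 4, the rearrangement preserves $(\xi,h)$ almost everywhere. For almost every $(\xi,h)$, the number of cells in which the radius at $\xi$ exceeds $h$ is then the same for both paths. The $N$ values of the radius at $\xi$ consequently agree up to order, for almost every $\xi$. By continuity, they do so for all $|\xi|<\Pi/2$.

Over each interval $(-W,0)$ or $(2j-2,2j)$, the construction offers two disjoint graphs. Elsewhere it offers one. Continuity now implies $\tilde\rho=\rho_{M',\omega'}$ for some $M'$ and $\omega'$. Comparing values at $\xi=-W/2$ gives $\sum\omega'_k=\sum\omega_k$.

Suppose $M'_{jk}\ne M_{jk}$. Exchanging the paths if necessary, assume $M_{jk}=1$ and $M'_{jk}=0$. A small disc just above $w_{2j-1}$ in cell $k$ then lies in $\tilde\Omega\setminus\Omega$, below height $G-2$. Let $(s,h)$ belong to this disc. Within cell $k$, $\tilde\rho(t)>h$ for $0<t\le s$. For $t>0$ in an earlier cell, $t\le s-\Pi/2$, so
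$$\frac{ht}s\le G\Big(1-\frac1{2N}\Big)<G-W\le\tilde\rho(t).$$
Thus $\tilde\rho(t)>ht/s$ on $(0,s]$, and the left foot of $(s,h)$ is the origin. The shift must vanish almost everywhere on the disc, which is impossible because the disc misses $\Omega$. Hence $M'=M$.

Finally, consider the points above height $G$ whose right foot has height $G-d_{2j-1}$. By the first part of the proof, their area is $|E_j|(M\omega)_j$. A rearrangement preserves this area, and $|E_j|>0$, so $M\omega'=M\omega$. ∎

*Proof of Theorem 4.* Given a family of three-element subsets of a set of size $\ell=3a$, it is NP-complete to decide whether some subfamily partitions the set [12]. Let the columns of $M$ be the indicator vectors of the triples, followed by one column of ones and $a-1$ columns of zeros. Let $\omega$ select these last $a$ columns.

A solution of (8) that selects the column of ones can select no triple, and so equals $\omega$. The remaining solutions are exactly the selections of $a$ triples that partition the set. By Lemma 5, the path with radius $\rho_{M,\omega}$ is identifiable iff no partition exists. Its vertices have integer coordinates, and their number and size are polynomial in $\ell$ and $N$.

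Multiplying all radii by a common constant preserves isochrony, because $C$ and $\kappa$ enter the constraints only through $C|\kappa|^{-1}$. The radius $L\rho_{M,\omega}$ gives total turning at most one, and therefore a convex arc. ∎

## 6. Conclusion

Minimum travel times carry exactly the same information as the heights of the peaks, counted with multiplicity, for almost all acceleration limits. Under Assumption 1, that information determines the length and the unsigned curvature. The assumption holds for monotone, analytic and generic curvature, and the inversion is explicit in the strictly monotone case. Exact repetition can defeat recovery with a single curvature extremum, and makes identifiability coNP-hard to decide for splines.

The uniqueness results use exact travel times for all limits, with fixed finite boundary speeds. Stability under measurement error remains open, as does recovery when no speed limit is imposed, or when the boundary speeds are free or periodic.
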